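# The Price of Frame Stacking in Model-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free reinforcement learning in POMDPs when actors and critics see the current observation and the previous $M$. Given finite actor and critic classes with realizable value link functions, the algorithm of Uehara, Sekhari, Lee, Kallus and Sun has a sample complexity bound that scales as $|\mathcal O|^{2M}$, where $\mathcal O$ is the observation space. We show that this dependence can be improved to $|\mathcal O|^{2M/3}$ and no further. The lower bound covers every learner that evaluates its function classes only on visited windows and otherwise sees only rewards and repetitions of frame stacks. It holds with three latent states, four actions and perfect observability. The same construction gives a lower bound for all algorithms: if low rank is required of two-step transitions instead of one-step transitions, learning with value link functions takes $\Omega(2^H)$ episodes at horizon $H$.

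## 1 Introduction

An agent that cannot see the state usually stacks its recent observations and passes the stack to an actor and a critic. Uehara et al. [USL+22] gave this practice a statistical theory. Their critics are *value link functions*, which are unbiased estimates of the latent value computed from observable data. Their algorithm, PROVABLE, competes with the best policy in a given class of $M$-memory policies.

The guarantee is sensitive to memory. With $S$ latent states and $A$ actions, their PO-bilinear rank is at most $S(|\mathcal O|A)^M$, and their bound for finite classes is quadratic in the rank [USL+22, §4.1 and §5.3.1]. The observation space therefore costs nothing when $M=0$, and costs $|\mathcal O|^{2M}$ otherwise. They remove this factor by adding a model class or Bellman-complete discriminators. This leaves the following question.

> *How much must a learner pay for stacking frames if it has only its actors and critics?*

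We determine the exponent of $|\mathcal O|$ for every $M$ (see Table 1).

**A lower bound.** Every model-free learner, in the sense of Definition 2, needs $(c_0|\mathcal O|)^{2M/3}/H$ episodes, where $c_0>0$ is an absolute constant. This holds with $S=3$, $A=4$ and $H=\Theta(M\log|\mathcal O|)$. Each observation determines the latent state, and every actor has an exact link function in the critic class. With rich observations, a single remembered frame raises the sample complexity from polynomial to exponential in $H$.

**A matching algorithm.** A model-free learner can attain $|\mathcal O|^{2M/3}$ in every POMDP with realizable link functions, up to factors polynomial in $A^M$ and the other parameters. On our hard instances, the two bounds agree up to $2^{O(M)}\mathrm{poly}(H)$.

**A lower bound for all algorithms.** Memoryless classes are learnable with polynomially many episodes when the latent transition has low rank. If only the two-step transition has low rank, every algorithm needs $\Omega(2^H)$ episodes, even with full knowledge of the classes.

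| Setting | From [USL+22] | This paper |
|---|---|---|
| Model-free, $M=0$ | no dependence on $\lvert\mathcal O\rvert$ | |
| Model-free, $M\ge1$ | $\lvert\mathcal O\rvert^{2M}$ suffices | $\lvert\mathcal O\rvert^{2M/3}$ is necessary and sufficient |
| Any algorithm, $M=0$ | polynomial for one-step rank $d$ | $\Omega(2^H)$ for two-step rank 8 |

*Table 1: Sample complexity with finite realizable classes. The first two rows show only the dependence on $|\mathcal O|$.*

### 1.1 Related Works

**Lower bounds for model-free RL.** Three results are closest to ours. Sun et al. [SJK+19] call an algorithm model-free if it sees observations only through the values of its function class. They prove an exponential lower bound in factored MDPs with exponentially many states. Zhang and Jiang [ZJ25] restrict queries to observed histories. They prove hardness of offline evaluation for policies that use the entire history. Efroni et al. [EJKM22] show that two frames can make the Bellman rank $\Omega(|\mathcal O|)$, and that one algorithm, OLIVE [JKA+17], then needs $\Omega(|\mathcal O|)$ samples. Our access model combines those of the first two papers. Our bound allows adaptive exploration, uses three latent states, and has the optimal exponent at each memory length.

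**Online RL for POMDPs.** Model-based methods learn observable tabular POMDPs and well-conditioned predictive state representations with polynomially many episodes [LCSJ22, ZUSL23]. The lower bounds of [EJKM22, LCSJ22, CWX+23] raise the number of *actions* to the length of a decoding or revealing window. They do not give a power of $|\mathcal O|$ that grows with memory, and in our instances that window has length one. Lower bounds for agnostic RL [SDM+21, JLR+23] give the learner no critic. We borrow their use of random emissions in Theorem 3.

**Distribution testing.** The exponent $2/3$ is that of closeness testing [BFR+13, Val11, CDVV14]. We take from this literature the idea of masking rare collisions with frequent ones. To apply it to an adaptive learner, we write one interactive process as a mixture containing another. This adapts the "clones" argument from shuffle privacy [FMT21].

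### 1.2 Organization

Section 2 defines the learning problem. Section 3 builds the hard instances, and Section 4 states the lower bounds. Section 5 gives the algorithm. The theorems are proved in the Appendix.

## 2 Preliminary

We consider finite episodic POMDPs with horizon $H$. At step $h$, the latent state $s_h$ emits a *frame* $o_h\in\mathcal O$. The agent plays $a_h$ and receives $r_h(o_h,a_h)\in[0,1]$. Transitions and emissions may depend on $h$. We call the POMDP *perfectly observable* if, at each step, different states have disjoint emission supports. This is the best case, $\sigma_1=1$, of the observability condition in [USL+22].

The *memory* at step $h$ is $z_{h-1}=(o_{h-M:h-1},a_{h-M:h-1})$, truncated at the start of the episode. The *window* is $\bar z_h=(z_{h-1},o_h)$. An $M$-memory policy chooses $a_h$ from $\bar z_h$. We write $J(\pi)$ for its expected return, and $V_h^\pi(z,s)$ for its expected reward from step $h$ onward when started at $z_{h-1}=z$ and $s_h=s$.

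**Definition 1 (Value link function [USL+22]).** A sequence $g=(g_h)$ is a link function for $\pi$ if
$$\mathbb E[g_h(z,o_h)\mid s_h=s]=V^\pi_h(z,s)\qquad\text{for all }h,z,s.$$

**Assumption 1 (Realizability).** $\Pi$ is a finite set of $M$-memory policies. $\mathcal G$ is a finite set of sequences $g$ with $|g_h|\le C$, where $C\ge1$. Every $\pi\in\Pi$ has a link function in $\mathcal G$.

As in [USL+22, §8.2], $\Pi$ need not be a product over steps. An *instance* is a POMDP together with $(\Pi,\mathcal G)$. We let $\pi^\star$ maximize $J$ over $\Pi$.

**Definition 2 (Model-free learner).** The learner knows $\Pi$ and $\mathcal G$ only as index sets. At step $h$ of each episode it is shown:

1. the values $\pi_h(\cdot\mid\bar z_h)$ and $g_h(\bar z_h)$ for all $\pi\in\Pi$ and $g\in\mathcal G$;
2. once $M$ frames have been emitted, the list of earlier episodes that had the same *stack* $o_{h-M+1:h}$ at step $h$.

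It then plays any action and sees the reward. Its output $\hat\pi$ is any rule for playing one further episode with this access, and $J(\hat\pi)$ is the expected return of that episode given the past.

There is no limit on computation or storage, and $\hat\pi$ need not lie in $\Pi$. PROVABLE uses only item 1. Item 2 also permits visit counts and tables indexed by stacks.

We say that a learner *solves* a family of instances if, on each of them, $J(\hat\pi)\ge J(\pi^\star)-1/20$ with probability at least $1/2$.

## 3 Hard Instances and Their Value Link Functions

The environment is a combination lock, with one actor and one critic for each possible combination. The critic of the correct combination must estimate its value without bias. The other critics must imitate it, although a window cannot show whether their combination was followed from the start.

To achieve this, each actor stores a masked bit, its *token*, in its own previous action. A departure from its combination randomizes the token. The critic occasionally reports the token, and doing so destroys it.

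### 3.1 The Environment

Fix $M\ge1$ and an integer $\ell\ge5$, and set
$$K=2^\ell,\qquad Q=\lceil 6K^{3/2}\rceil,\qquad n=\ell M,\qquad H=M+n+1,\qquad \gamma=1/H.$$
In this section and Appendix A, the steps are numbered $1-M,\dots,n+1$, so the first stack is complete at step 0. The secret is $\theta^\star\in\Theta=\{\pm1\}^n$. We put $\theta_0=+1$ for every $\theta\in\Theta$. An action is a pair $a_h=(u_h,c_h)\in\{\pm1\}^2$.

**States.** The states are *good*, *bad* and *idle*. An episode starts in good or idle with equal probability, and is called *active* in the first case. Idle is absorbing. At steps $h\le0$, both good and bad lead to good. At steps $1\le h\le n$, bad leads to bad, while good leads to good if $u_h=\theta_h^\star$ and to bad otherwise.

**Frames.** A *coin* is a triple $\beta=(\chi,\xi,\zeta)\in\{0,1\}\times\{\pm1\}^2$. Under the law $p$, its entries are independent, $\Pr(\chi=1)=\gamma$, and $\xi,\zeta$ are fair.

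A frame is $(\nu,b,v)$. Here $\nu$ is a *nonce*, $v$ is a sign, and $b=(\iota,\beta)$ consists of a flag $\iota\in\{0,1\}$ and a coin, so $b$ takes 16 values. Nonces come from a *long* alphabet of size $Q$ or a disjoint *short* alphabet of size $K$. The components are independent except where indicated.

| State | $\nu$ | $\mathbb E v$ | $b$ |
|---|---|---|---|
| good | uniform, long | $\gamma$ | $\iota=1$ and $\beta\sim p$ |
| bad | uniform, long | $\gamma$ | $\iota=0$ and $\beta$ as under $p$, except that $\Pr(\chi=1\mid v)=\gamma/(1+\gamma v)$ |
| idle | uniform, short | $0$ | uniform |

This POMDP is perfectly observable and has $32(Q+K)\le224K^{3/2}$ frames. The key identity is
$$\mathbb E[v\chi\mid\text{good}]=\gamma^2,\qquad \mathbb E[v\chi\mid\text{bad}]=0.\tag{1}$$

**Reward.** Only the last step is rewarded. The reward is $(1+c_{n+1})/2$ if the frame is good and $u_{n+1}=+1$. Otherwise it is $1/2$.

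### 3.2 The Actors and Critics

Let $w_h$ consist of the $(\nu,b)$ components of the stack at step $h$. For each $\theta$, each $0\le h\le n$ and each possible $w_h$, draw an independent table entry. It consists of a fair sign, the *pad*, and an independent coin with law $p$. The table is drawn once and is part of the instance.

Let $k^\theta_h$ and $\beta_h^\theta$ be the pad and coin found at the current $w_h$. There is one exception: when the current nonce is long, $\beta_h^{\theta^\star}$ is the coin in the current frame, also at step $n+1$.

Suppressing the superscript $\theta$, define for $h\ge1$
$$m_h=\begin{cases}c_{h-1}k_{h-1}&\text{if }u_{h-1}=\theta_{h-1},\\ \zeta_h&\text{otherwise,}\end{cases}\qquad (y_h,m_h')=\begin{cases}(m_h,\xi_h)&\text{if }\chi_h=1,\\(\xi_h,m_h)&\text{if }\chi_h=0.\end{cases}\tag{2}$$
Thus $m_h$ is the incoming token, $m'_h$ is the outgoing token, and $y_h$ is the critic's report. With $\rho_h=(1-\gamma)^{n+1-h}$, the actors and critics are as follows.

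| Step | Action of $\pi^\theta$ | Value of $g^\theta_h$ |
|---|---|---|
| $h<0$ | $(+1,+1)$ | $\frac12+\frac{\rho_1}{2\gamma}v_h$ |
| $h=0$ | $(+1,k_0)$ | $\frac12+\frac{\rho_1}{2\gamma}v_h$ |
| $1\le h\le n$ | $(\theta_h,m'_hk_h)$ | $\frac12+\frac{\rho_h}{2\gamma^2}v_hy_h$ |
| $h=n+1$, if $\theta=\theta^\star$ and the frame is good | $(+1,m_h)$ | $\frac12+\frac12m_h$ |
| $h=n+1$, otherwise | $(-1,+1)$ | $\frac12$ |

All entries are functions of $\bar z_h$. Let $\Pi=\{\pi^\theta\}$ and $\mathcal G=\{g^\theta\}\cup\{1/2\}$.

### 3.3 Existence of Value Link Functions

**Lemma 1.** For every secret and every table, Assumption 1 holds with $C=H^2$. Moreover, $\pi^\star=\pi^{\theta^\star}$ and $J(\pi^\star)\ge\frac12+\frac1{4e}$.

*Proof.* If $\theta\ne\theta^\star$, then $\pi^\theta$ earns $1/2$ from every memory and state. The constant $1/2$ is its link function.

Now take $\theta=\theta^\star$ and $h\ge1$. Let $\bar m(z_{h-1})=c_{h-1}k_{h-1}\mathbf 1\{u_{h-1}=\theta^\star_{h-1}\}$. In the good and bad states, this is the conditional mean of $m_h$. The value is $1/2$ in the bad and idle states, and
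$$V_h(z,\text{good})=\tfrac12+\tfrac12\rho_h\bar m(z).\tag{3}$$
Indeed, (3) is immediate at $h=n+1$. At an earlier step the policy stays in the good state and produces $\bar m(z_h)=m_h'$. This has mean $(1-\gamma)\bar m(z_{h-1})$, so (3) follows by backward induction.

Let $1\le h\le n$. In the good and bad states, (2) gives $\mathbb E[v_hy_h\mid z,s]=\bar m(z)\,\mathbb E[v\chi\mid s]$. The link equation then follows from (1) and (3). In the idle state, $v_h$ is fair and independent of $y_h$, so the critic has mean $1/2$.

The link equation at $h=n+1$ is immediate. For $h\le0$, the value is $1/2$ in the idle state and $(1+\rho_1)/2$ otherwise, which is again the mean of the critic. Finally, $J(\pi^{\theta^\star})=1/2+\rho_1/4$ and $\rho_1\ge1/e$. ∎

### 3.4 A Single Episode Hides the Secret

In the *muted* interaction, the last step always pays $1/2$ and displays the last row of the table above. The real and muted interactions agree until the learner *opens the lock*, meaning that it plays $u_{1:n}=\theta^\star$ in some episode. In the analysis we also show the learner every $v_h$.

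A *fresh* episode is a muted active episode whose table entries are newly drawn and whose stacks are never reported as repeated.

**Lemma 2.** Under any adaptive choice of actions, the law of the learner's view of a fresh episode does not depend on $\theta^\star$.

*Proof.* The signs $v_h$ have the same law in the good and bad states. So the secret enters only through the law of $\chi_h^{\theta^\star}$ at bad steps. We show that this law has no effect on the view.

Condition on all $v_h$ and on all pads and coins of the other indices. At each bad step $h$, we claim that the token $m_h$ of $\theta^\star$ is fair given the earlier view, the earlier actions, and $(\chi_h,\xi_h,k_h)$. At the first bad step, $u_{h-1}\ne\theta^\star_{h-1}$, so $m_h=\zeta_h$ and the claim holds.

Suppose it holds at step $h$. For either value of $\chi_h$, the triple $(y_h,m_h'k_h,m_h')$ is uniform on $\{\pm1\}^3$. The learner sees only its first two entries. The next token is either $\zeta_{h+1}$ or $c_h(m_h'k_h)m_h'$, so the claim holds at step $h+1$.

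At bad steps, therefore, $\theta^\star$ displays independent fair bits whatever the law of $\chi_h$. Replacing that law by Bernoulli$(\gamma)$ leaves the view unchanged and removes all dependence on $\theta^\star$. ∎

## 4 Lower Bounds

### 4.1 Model-free Learners

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following holds for every $M\ge1$ and every $|\mathcal O|$ above an absolute constant. There is a family of perfectly observable instances satisfying Assumption 1, with
$$S=3,\qquad A=4,\qquad H=\Theta(M\log|\mathcal O|),\qquad |\Pi|,|\mathcal G|\le2^H,\qquad C=H^2,$$
that no model-free learner solves with fewer than $(c_0|\mathcal O|)^{2M/3}/H$ episodes.

The proof is in Appendix A. By Lemma 2, information comes only from active episodes that share a stack. Among $T$ episodes there are roughly $T^2/Q^M$ such pairs. Idle episodes produce roughly $T^2/K^M$ similar pairs, and this count fluctuates by about $T/K^{M/2}$. When $T\ll K^M\approx Q^{2M/3}$, the fluctuation hides the informative pairs.

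The theorem has two implications. First, our instances are tabular MDPs on individual frames. A learner that reads individual frames needs only $\mathrm{poly}(|\mathcal O|,H)$ episodes [AOM17]. The separation from model-free learners is thus exponential in $M$.

Second, when $M=1$, item 2 of Definition 2 amounts to seeing the frames under a random renaming at each step. We can make this renaming part of the instance. The bound, which is then $\Omega(2^H/H)$, therefore holds for learners that see raw observations, provided they query $\Pi$ and $\mathcal G$ only on visited windows.

### 4.2 Arbitrary Learners

Let $M=0$, and suppose the latent transition is $\langle\phi(s,a),\mu(s')\rangle$ with the usual normalization in dimension $d$. The Bellman loss at step $h$ is then linear in the roll-in mean of $\phi(s_{h-1},a_{h-1})$. The PO-bilinear rank is at most $d$, and PROVABLE needs polynomially many episodes. This fails if low rank takes two steps to appear.

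**Theorem 2.** For every $H\ge8$, there are fixed memoryless classes with $|\Pi|,|\mathcal G|\le2^H$ and $C=H^2$, and a family of perfectly observable POMDPs with $A=4$, such that:

1. Assumption 1 holds in every POMDP of the family;
2. each two-step transition matrix $\Pr(s_{h+2}\mid s_h;\mathrm{do}(a_h,a_{h+1}))$, with rows indexed by $(s_h,a_h,a_{h+1})$, has rank at most 8;
3. no algorithm solves the family with fewer than $\lfloor2^H/200\rfloor$ episodes, even if it sees raw observations and knows $\Pi$, $\mathcal G$ and the reward function.

The proof is in Appendix C. The latent state has a controlled part with eight values. The rest is i.i.d. noise, each draw of which affects two consecutive observations.

## 5 Algorithm and Complexity

### 5.1 Algorithm

We return to the steps $1,\dots,H$ and assume without loss of generality that $M<H$. Put $g_{H+1}=0$ and $\Delta_h=g_h(\bar z_h)-r_h-g_{h+1}(\bar z_{h+1})$, so that $|\Delta_h|\le L:=3C$. Define vectors in $\mathbb R^S$ by
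$$X_h(\pi';z)=\Pr\nolimits^{\pi'}(z_{h-1}=z,\ s_h=\cdot),\qquad W_h(\pi,g;z)=\mathbb E[\Delta_h\mid z_{h-1}=z,\ s_h=\cdot\,;\ a_h\sim\pi],$$
and let
$$\mathrm{Br}_h(\pi,g;\pi')=\sum_z\big|\langle X_h(\pi';z),W_h(\pi,g;z)\rangle\big|.$$
Without the absolute values, this is the Bellman loss of [USL+22]. If $g$ is a link function for $\pi$, then $W_h=0$ and the loss vanishes.

**Lemma 3.** Let $h>M$ and $\eta,\delta'\in(0,1)$, and fix $\pi'\in\Pi$. A model-free learner can distinguish $\mathrm{Br}_h(\pi,g;\pi')=0$ from $\mathrm{Br}_h(\pi,g;\pi')\ge\eta$, simultaneously for all $(\pi,g)$, with probability $1-\delta'$. The number of episodes is
$$O\big((|\mathcal O|A)^{2M/3}(AL/\eta)^2\log(2|\Pi||\mathcal G|/\delta')\big).$$

*Proof.* Roll in with $\pi'$ and play a uniform action at step $h$. Draw a sign $\varsigma$ with mean $\pi_h(a_h\mid\bar z_h)\Delta_h/L$. The laws of $(z_{h-1},\varsigma)$ and $(z_{h-1},-\varsigma)$ live on $2(|\mathcal O|A)^M$ points, and their $\ell_1$ distance is $2\,\mathrm{Br}_h/(AL)$.

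Apply the closeness test of Lemma 8 to independent samples from these two laws. The learner knows which memories are equal, so it can run the test under a uniformly random renaming of memories. The same episodes serve every $(\pi,g)$. Majority voting and a union bound finish the proof. ∎

The algorithm follows the optimistic elimination scheme of [JKA+17], using this test. Let
$$U(\pi,g)=\mathbb E^\pi\Big[\sum_{h\le M}r_h+g_{M+1}(\bar z_{M+1})\Big].$$

**Algorithm 1.**

1. Estimate every $U(\pi,g)$ to within $\epsilon/8$ by importance sampling from uniform actions. Set $\mathcal V=\Pi\times\mathcal G$.
2. Choose the pair $(\pi^t,g^t)\in\mathcal V$ with the largest estimate $\hat U$.
3. Run $\pi^t$ to obtain an estimate $\hat J$ of $J(\pi^t)$ to within $\epsilon/8$. If $\hat J\ge\hat U(\pi^t,g^t)-\epsilon/2$, output $\pi^t$.
4. For each $h>M$, run the test of Lemma 3 with $\pi'=\pi^t$. Delete from $\mathcal V$ every pair declared to have nonzero loss. Return to line 2.

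### 5.2 Sample Complexity

**Theorem 3.** Suppose Assumption 1 holds, and let $\epsilon,\delta\in(0,1)$. With $\eta$ as in Appendix B, Algorithm 1 is model-free and outputs $\hat\pi\in\Pi$ with $J(\hat\pi)\ge J(\pi^\star)-\epsilon$ with probability at least $1-\delta$. The number of episodes is at most
$$|\mathcal O|^{2M/3}\cdot\mathrm{poly}(A^M,S,H,C,1/\epsilon)\cdot\log(2|\Pi||\mathcal G|/\delta).$$

No observability condition is needed. We have not optimized the polynomial, which is larger than that of PROVABLE. For the parameters of Theorem 1 and constant $\epsilon,\delta$, the bound is $|\mathcal O|^{2M/3}2^{O(M)}\mathrm{poly}(H)$.

## 6 Summary

For model-free learning with value link functions, the optimal exponent of $|\mathcal O|$ is $2M/3$. Removing this factor requires stronger assumptions or more access than Definition 2 allows. When consecutive observations share noise, the same obstruction applies to every algorithm. We leave open the optimal dependence on $A^M$ and $\epsilon$, and whether the lower bounds persist when $\Pi$ is a product over steps.

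## References

- [AGG89] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 1989.
- [AOM17] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- [BFR+13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, P. White. Testing closeness of discrete distributions. *JACM*, 2013.
- [CDVV14] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- [CWX+23] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- [EJKM22] Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. arXiv:2202.03983.
- [FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.
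- [JKA+17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- [JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.
- [LCSJ22] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- [SDM+21] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- [SJK+19] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
- [USL+22] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.
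- [Val11] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
- [XFB+23] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- [ZJ25] Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.
- [ZUSL23] W. Zhan, M. Uehara, W. Sun, J. D. Lee. PAC reinforcement learning for predictive state representations. arXiv:2207.05738.

## A Proof of Theorem 1

Choose the largest $K=2^\ell$ with $224K^{3/2}\le|\mathcal O|$, leaving any extra frames unused. Let $\tau\le1/4$ be a small absolute constant, fixed at the end, and set
$$T=\lfloor\tau K^M/H\rfloor.$$
Once $|\mathcal O|$ exceeds an absolute constant, we have $\ell\ge5$ and $T\ge8$ for every $M$.

Consider a learner that uses at most $T-1$ episodes. Counting the episode played by its output, and padding if necessary, it plays exactly $T$ episodes. Until the last paragraph, we fix $\theta^\star$, keep the table random, and study the law $\mathbb P$ of the muted view.

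### A.1 Decomposition into Components

Give each episode three independent objects in advance: a fair *mode* (active or idle), a uniform string of $H$ long nonces, and a uniform string of $H$ short nonces. It uses the string that matches its mode. This is valid because nonces do not depend on actions.

The *agreement set* of two strings is the set of steps at which they agree. The strings *collide* if this set contains $M$ consecutive steps. Join two episodes if they have the same mode and the strings they use collide.

Given the modes and strings, different connected components read disjoint table entries and share no stack. They therefore act as independent *devices*. A device $\mathsf M$ is specified by the probabilities $\mathsf M(\omega\,\|\,a)$ of displaying $\omega$ when the actions in its episodes are fixed to $a$. It must be causal: the law of the output up to any time does not depend on later actions. Causality is a linear condition on $\mathsf M$. The probability of an adaptive transcript is the product of the device probabilities and the learner's action probabilities.

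An active component of size one is a fresh episode. The device of a component of size two depends on its strings only through their agreement set $E$. Call it $\mathsf A_E$ in the active mode and $\mathsf I_E$ in the idle mode.

**Lemma 4 (Domination).** For all $E,\omega,a$,
$$\mathsf A_E(\omega\,\|\,a)\le e^6\,16^{|E|}\,\mathsf I_E(\omega\,\|\,a).$$

*Proof.* Fixing the actions fixes the latent states in each mode. Use primes for the second episode. Consider the record consisting of:

- all signs $v_h,v_h'$;
- the set $F\subseteq E$ of steps at which $(\nu_h,b_h)=(\nu_h',b_h')$;
- the coins $\beta_h,\beta_h'$ used by $\theta^\star$ for $0\le h\le n$;
- the collection $R$ of all pads and all other coins read from the table.

In both modes, the view is the same function of the actions and this record. Given the frames, $R$ has a law $G_F$ that depends only on $F$ and is the same in both modes.

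In the active mode, each sign has probability at most $(1+\gamma)/2$. Given the sign, each coin $\beta$ has probability at most $p(\beta)/(1-\gamma)\le(1+2\gamma)p(\beta)$. Since $(1+\gamma)^{2H}(1+2\gamma)^{2H}\le e^6$, a record has probability at most
$$e^6\,4^{-H}\,G_F(R)\prod_{h=0}^np(\beta_h)p(\beta_h').$$
A record that is possible in this mode has $\beta_h=\beta_h'$ for all $h\in F$.

In the idle mode, the signs are fair, and each $F\subseteq E$ has probability at least $16^{-|E|}$. The coins of $\theta^\star$ come from the table and are independent of $R$ given $F$. If the last $M$ steps up to $h$ lie in $F$, the two coins at step $h$ are one table entry. They agree in the record and contribute $p(\beta_h)\ge p(\beta_h)p(\beta_h')$. Otherwise they contribute $p(\beta_h)p(\beta_h')$. The same record thus has probability at least
$$16^{-|E|}\,4^{-H}\,G_F(R)\prod_{h=0}^np(\beta_h)p(\beta_h').$$
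Summing over records proves the lemma. ∎

### A.2 Hiding One Active Pair

Let $\kappa$ be the probability that two independent long strings collide. Let $\mu$ be the law of their agreement set given that they collide. Then
$$Q^{-M}\le\kappa\le HQ^{-M},\qquad \mu(E)\le Q^{M-|E|}.\tag{4}$$

For $0\le r\le T/4$, define a law $\mathbb P_r$ on views as follows. Draw modes and short strings, and run the idle components as usual. Independently, mark $r$ uniformly random disjoint pairs of episodes with independent sets $E\sim\mu$. A marked pair whose episodes are both active runs $\mathsf A_E$. All other active episodes are fresh.

**Lemma 5.** Let $D=e^6(32K)^M$. There is an absolute constant $c_1$ such that, whenever $r+1\le T/4$,
$$d_{\rm TV}(\mathbb P_r,\mathbb P_{r+1})\le c_1\sqrt D/T.$$

*Proof.* Condition on the first $r$ pairs and their marks. Let $\mathcal E$ be the set of pairs of unmarked episodes, so $|\mathcal E|\ge T^2/16$.

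Obtain $\mathbb Q_0$ from $\mathbb P_r$ by choosing $f\in\mathcal E$ uniformly and forcing both of its episodes to be active. Obtain $\mathbb Q_1$ in the same way, but run $f$ as $\mathsf A_E$ with $E\sim\mu$. A new mark matters only when both episodes are active, so
$$\mathbb P_{r+1}-\mathbb P_r=\tfrac14(\mathbb Q_1-\mathbb Q_0).$$

We compare both laws with $\mathbb P_r$ using the following fact. Suppose events indexed by $\mathcal E$ are equally likely, and $N$ counts how many occur. Conditioning on a uniformly chosen one of them gives a law with density $N/\mathbb EN$. Its total variation distance from the original law is therefore at most
$$\tfrac12\sqrt{\operatorname{Var}N}\,/\,\mathbb EN.\tag{5}$$

**First step: $\mathbb Q_0$.** Take the events that both episodes of $f$ are active. They have probability $1/4$ and are independent for disjoint pairs. Hence $\operatorname{Var}N=O(T^3)$ and $\mathbb EN=\Omega(T^2)$. By (5), $d_{\rm TV}(\mathbb Q_0,\mathbb P_r)=O(T^{-1/2})$.

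**Second step: clones.** Let $Y_f$ denote the modes and short strings outside $f$. Two short strings have agreement set $E$ with probability
$$P(E)=K^{-|E|}(1-1/K)^{H-|E|}\ge2^{-M}K^{-|E|},$$
since $H\le(\ell+2)M$ and $(1-2^{-\ell})^{\ell+2}\ge1/2$.

Conditional on this agreement set, let $q(E,Y_f)$ be the probability that neither string collides with an idle episode outside $f$. Each string is still marginally uniform, so
$$q(E,Y_f)\ge1-2THK^{-M}\ge1/2.$$
For a colliding set $E$, put
$$\lambda=\frac{\mu(E)}{2D\,P(E)\,q(E,Y_f)}.$$
Using (4), $|E|\ge M$ and $Q\ge16K$, we get
$$\lambda\,e^6\,16^{|E|}\le\frac{e^6\,2^MQ^M}{D}\Big(\frac{16K}{Q}\Big)^{|E|}\le1.$$
By Lemma 4, $(\mathsf I_E-\lambda\mathsf A_E)/(1-\lambda)$ is nonnegative. It is also normalized and causal, so it is a device.

We may therefore generate $\mathbb P_r$ as follows. Whenever $f\in\mathcal E$ is an idle component with agreement set $E$, toss an independent coin of bias $\lambda$. On heads, call $f$ a *clone* and run $\mathsf A_E$. On tails, run the residual device. Then
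$$\Pr(f\text{ is a clone with set }E\mid Y_f)=\tfrac14P(E)\,q(E,Y_f)\,\lambda=\frac{\mu(E)}{8D}.\tag{6}$$

The right side does not depend on $Y_f$. Given that $f$ is a clone, $Y_f$ thus keeps its original law, and $E\sim\mu$ is independent of it. The other components are exactly those that would arise if $f$ were active. Averaging over their tosses restores their usual devices. Consequently, conditioning on a uniformly chosen $f$ being a clone gives the view law $\mathbb Q_1$.

**Third step: the number of clones.** By (6), this number $N$ has mean $|\mathcal E|/(8D)\ge T^2/(128D)$. Two distinct overlapping pairs cannot both be components, so they cannot both be clones.

Let $f,f'$ be disjoint, and let $Y$ denote the modes and short strings outside both. Define $q(E,Y)$ as before, counting only collisions with episodes outside both pairs. Then $q(E,Y)-q(E,Y_f)\le4HK^{-M}\le1/T$, and so
$$\frac1{q(E,Y_f)}\le\frac{1+2/T}{q(E,Y)}.$$
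The same holds for $f'$. Substitute these bounds into the two biases, and drop the requirement that $f$ and $f'$ do not collide with each other. Given $Y$, the remaining expression factorizes, and the calculation in (6) gives
$$\Pr(f\text{ and }f'\text{ are clones})\le\frac{(1+2/T)^2}{(8D)^2}.$$
It follows that
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac{128D}{T^2}+\frac6T.$$
Since $D\ge T$, (5) gives $d_{\rm TV}(\mathbb Q_1,\mathbb P_r)=O(\sqrt D/T)$. The bound from the first step is also $O(\sqrt D/T)$. ∎

### A.3 Proof of the Main Statement

For each pair $f$ and each colliding set $E$, consider the indicator that the long strings of $f$ have agreement set $E$. It is independent of the family of indicators belonging to pairs disjoint from $f$. Two distinct pairs that share an episode also have independent agreement sets, as one sees by conditioning on the shared string. Distinct indicators of the same pair are mutually exclusive. Lemma 7 therefore applies with $b_1,b_2\le T^3\kappa^2$.

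At a cost of $4T^3\kappa^2$ in total variation, we may thus replace the collisions of long strings by a Poisson number $\mathsf r$ of independent uniform pairs with independent marks from $\mu$. The mean of $\mathsf r$ is $\Lambda=\binom T2\kappa$.

Two uniform pairs overlap with probability at most $4/T$. Some overlap therefore occurs with probability at most $2\Lambda^2/T\le T^3\kappa^2$. Also, $\Pr(\mathsf r>T/4)\le2T\kappa$ by Markov's inequality. Given that neither event occurs and that $\mathsf r=r$, the view has law $\mathbb P_r$. Lemma 5 and the triangle inequality give
$$d_{\rm TV}(\mathbb P,\mathbb P_0)\le5T^3\kappa^2+2T\kappa+c_1T\kappa\sqrt D.$$
By (4) and $Q^2\ge36K^3$,
$$T^3\kappa^2\le\tau^3,\qquad T\kappa\le\tau,\qquad T\kappa\sqrt D\le\tau e^3(32K^3/Q^2)^{M/2}\le\tau e^3.$$
Hence $d_{\rm TV}(\mathbb P,\mathbb P_0)\le c_2\tau$ for an absolute constant $c_2$ that does not depend on $\tau$.

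Now draw $\theta^\star$ uniformly. Idle episodes do not involve $\theta^\star$, so by Lemma 2 the law $\mathbb P_0$ does not depend on it. Under $\mathbb P_0$, the lock is opened with probability at most $T2^{-n}\le\tau$. The real and muted interactions agree until the lock is opened. In the real interaction, it is therefore opened with probability at most $(1+c_2)\tau$. Choose $\tau$ to make this less than $0.04$.

On the other hand,
$$J(\hat\pi)\le\tfrac12+\tfrac12\Pr(\hat\pi\text{ opens the lock}).$$
By Lemma 1, a learner that solves the family has $J(\hat\pi)\ge0.54$ with probability at least $1/2$. It then opens the lock with probability at least $0.04$, a contradiction. So at least $T\ge\tau K^M/(2H)$ episodes are needed. Since $K\ge\frac12(|\mathcal O|/224)^{2/3}$, the theorem follows. ∎

## B Proof of Theorem 3

Set $\Gamma=SA^M$, $\alpha=\epsilon/(4H)$ and $\lambda=\alpha^2/(16S\Gamma^2L^2)$. Let $N$ be the least positive integer with
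$$N>(2\Gamma LS/\alpha)\log_2(1+N/\lambda),$$
and set $\eta=\alpha/(4N)$. Then $N=\tilde O(S^2A^MCH/\epsilon)$.

Run at most $HN$ rounds, and choose sample sizes so that all estimates and tests succeed with probability $1-\delta$. We condition on this event.

**Optimism.** Let $g^\star\in\mathcal G$ be a link function for $\pi^\star$. The pair $(\pi^\star,g^\star)$ is never deleted, and $U(\pi^\star,g^\star)=J(\pi^\star)$. If the algorithm stops in round $t$, then
$$J(\pi^t)\ge\hat U(\pi^t,g^t)-5\epsilon/8\ge J(\pi^\star)-3\epsilon/4.$$
If it does not stop, telescoping gives
$$\epsilon/4<U(\pi^t,g^t)-J(\pi^t)=\sum_{h>M}\mathbb E^{\pi^t}[\Delta_h].$$
Hence $\mathrm{Br}_h(\pi^t,g^t;\pi^t)\ge\alpha$ for some $h>M$. Charge the round to that step.

**Lemma 6.** Fewer than $N$ rounds are charged to each step.

*Proof.* We combine the elliptical potential argument with coverability [XFB+23]. Fix $h$ and let $q(z)=\max_{\pi'\in\Pi}\|X_h(\pi';z)\|_1$. Then
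$$q(z)\le\sum_s\Pr\big(o_{h-M:h-1}\mid s_{h-M}=s;\ \mathrm{do}(a_{h-M:h-1})\big),$$
so $\sum_zq(z)\le\Gamma$.

Suppose $N$ rounds are charged to $h$, and renumber them $1,\dots,N$. For each $z$ with $q(z)>0$, put
$$x_t=X_h(\pi^t;z)/q(z),\qquad w_t=W_h(\pi^t,g^t;z),\qquad \Sigma_t=\lambda I+\sum_{i<t}x_ix_i^\top.$$
We have $\|x_t\|_1\le1$ and $\|w_t\|_\infty\le L$.

Each round with $\|x_t\|_{\Sigma_t^{-1}}>1$ at least doubles the determinant. There are at most $S\log_2(1+N/\lambda)$ such rounds, and in each of them $|\langle x_t,w_t\rangle|\le L$. In every other round,
$$|\langle x_t,w_t\rangle|\le\|w_t\|_{\Sigma_t}\le L\sqrt{\lambda S}+\sum_{i<t}|\langle x_i,w_t\rangle|.$$

Multiply by $q(z)$ and sum over $z$ and $t$. The pair $(\pi^t,g^t)$ survived the earlier tests, so $\mathrm{Br}_h(\pi^t,g^t;\pi^i)<\eta$ for $i<t$. Therefore
$$N\alpha\le\Gamma LS\log_2(1+N/\lambda)+N\Gamma L\sqrt{\lambda S}+N^2\eta<\frac{N\alpha}2+\frac{N\alpha}4+\frac{N\alpha}4,$$
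a contradiction. ∎

**Sample complexity.** By Lemma 6, the algorithm stops within $HN$ rounds. It calls the test of Lemma 3 at most $H^2N$ times. By Hoeffding's inequality, lines 1 and 3 together use $\mathrm{poly}(A^M,S,H,C,1/\epsilon)\log(2|\Pi||\mathcal G|/\delta)$ episodes. Adding these costs proves the theorem. ∎

## C Proof of Theorem 2

Let $n=H-2$ and $\gamma=1/H$, and number the steps $0,\dots,n+1$. Put $T=\lfloor2^n/50\rfloor$ and $B=100HT^2$. We move the pads of Section 3 from the table into the latent state.

**States.** Let $s_h=(x_h,a_{h-1},k_{h-1},k_h)$, with $a_{-1}$ fixed arbitrarily. The component $x_h\in\{\text{good},\text{bad}\}$ starts at good and evolves as in Section 3.1. The vectors $k_h=(k_h^\theta)_{\theta\in\Theta}$ are independent and uniform on $\{\pm1\}^\Theta$.

Given $s_h$ and two actions, $(x_{h+2},a_{h+1})$ is determined and $(k_{h+1},k_{h+2})$ is uniform. The two-step matrix thus has at most eight distinct rows, which proves item 2.

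**Observations.** The emission draws $(v_h,\beta_h^{\theta^\star})$ as state $x_h$ does in Section 3.1. It draws $\beta_h^\theta\sim p$ independently for the other indices. It then computes all recommended actions and critic values by the formulas of Section 3.2, and displays them. At the last step it also displays $x_h$, so the reward is a fixed function of the observation and the action.

The observation also contains a tag. For each step, partition a set of $B|\mathcal S|$ tags uniformly at random into blocks of size $B$, one for each state. These partitions are part of the instance. The tag is uniform on the block of $s_h$, so the POMDP is perfectly observable.

**Realizability.** Let $\pi^\theta$ and $g^\theta$ read their own coordinates of the observation, and add the constant critic $1/2$. These memoryless classes are the same for all instances. The proof of Lemma 1 applies with $\bar m$ now a function of $s_h$. This proves item 1 and gives $J(\pi^\star)=(1+\rho_1)/2\ge\frac12+\frac1{2e}$.

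**Sample complexity.** Draw $\theta^\star$ uniformly, and suppose an algorithm plays $T$ episodes, including the one played by its output. Condition on the past and on the latent states so far. The next tag repeats an earlier tag of the same step with probability at most $T/B$. Otherwise, by symmetry, it is uniform among the unseen tags.

At a cost of $HT^2/B=0.01$ in total variation, we may therefore replace all tags by distinct random tags that are independent of everything else. After muting, the episodes are then independent fresh episodes. By Lemma 2, the lock is opened with probability at most $T2^{-n}+0.01\le0.03$. As in Appendix A.3, solving the family requires probability at least $0.04$. This proves item 3. ∎

## D Auxiliary Lemmas

**Lemma 7 (Poisson process approximation [AGG89, Theorem 2]).** Let $(Z_i)$ be finitely many indicator variables. Suppose each $i$ has a neighborhood $B_i\ni i$ such that $Z_i$ is independent of $(Z_j)_{j\notin B_i}$. Put
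$$b_1=\sum_i\sum_{j\in B_i}\mathbb EZ_i\,\mathbb EZ_j,\qquad b_2=\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[Z_iZ_j].$$
Then $(Z_i)$ is within total variation distance $2b_1+2b_2$ of a family of independent Poisson variables with the same means.

**Lemma 8 (Closeness testing [CDVV14, Theorem 1]).** Let $P$ and $P'$ be unknown distributions on $m$ points. There is a test that uses $O(\max\{m^{2/3}\varepsilon^{-4/3},m^{1/2}\varepsilon^{-2}\})$ samples from each and distinguishes $P=P'$ from $\|P-P'\|_1\ge\varepsilon$ with probability at least $2/3$.
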